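# Randomized Step Sizes for Affine Scaling Basis Selection: A Sparsity Transition at p = 1/2 for Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FOCUSS algorithm reduces an $\ell_{(p\le1)}$ diversity measure by affine scaling with a fixed step size. We show that a random step size, with no smoothing of the weights, yields recovery guarantees from the minimum 2-norm solution, and we determine how far these guarantees extend. The dictionary is an $m\times n$ Gaussian matrix with $n$ proportional to $m$. The sparse vector is independent of it and has polynomially bounded dynamic range. For every $p<1$ and $\varepsilon>0$, a suitable step size law recovers $m^{\gamma(p)-\varepsilon}$ nonzero entries with high probability, where $\gamma(p)=\min\{1,1/(2-2p)\}$. For $p>1/2$, a small multiple of $m$ entries with equal or Gaussian amplitudes is recovered with any prescribed probability below one. For $p<1/2$, there are vectors with $m^{\gamma(p)+\varepsilon}$ nonzero entries from which the iterates, with high probability, stay away forever. This lower bound also covers adaptively damped steps that are randomized in the same way, provided the nominal steps are not too close to the unit step.**

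## I. Introduction

Basis selection asks for a sparse solution of an underdetermined system $Ax=b$. Rao and Kreutz-Delgado [1] derived the FOCUSS algorithms of [2] as Affine Scaling Transformation (AST) methods for the $\ell_{(p\le 1)}$ diversity measures. Their derivation contains a free step size, and FOCUSS results from one particular value, which we call the unit step. In their experiments with random dictionaries, the success rate falls as $p$ decreases. This raises two questions. How many nonzero entries can the method recover if the freedom in the step size is used? How does the answer depend on $p$?

For Gaussian dictionaries and $0<p<1$, the global minimizer of the diversity measure recovers a number of entries proportional to the number of equations [3]. Much less is known about the iteration. The analyses in [1], [2], and [4] concern convergence to stationary points and local rates, and do not identify the limit.

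Later work has mostly smoothed the weights, which improves recovery in experiments [5]. With smoothing, global recovery is proved for $p=1$ in [6] and [7]. For $p<1$, the recovery results in [6], and in [8] for robust regression, are local. A global guarantee for a different method, which gradually sharpens a smoothed $\ell_0$ measure, is given in [9]. Related reweighting schemes are analyzed with fresh data at each step in [10] and by comparison with a population iteration in [11]. Damping was used by Straszak and Vishnoi [12] to obtain convergence in the convex case $p=1$. We know of no earlier guarantee at linear sparsity for unsmoothed weights with $p<1$.

In this paper, we keep the weights, the search direction, and the starting point of [1], and change only the step size. On Gaussian dictionaries, the resulting method reaches linear sparsity when $p>1/2$, under a mild condition on the small amplitudes. When $p<1/2$, it cannot do so, and we find the exact worst-case exponent for vectors of polynomial dynamic range. The results concern randomized steps. No claim is made about the unit step itself or about other deterministic rules.

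Section II sets up the model. Section III introduces the step size rule and states the recovery theorem. Section IV gives the matching lower bound, and Section V concludes. The detailed proofs are in the Appendices.

## II. Problem Formulation

Fix $p<1$ and $0<\delta<1/2$, and put
$$\beta=1-p,\qquad q=2-p.$$
The $m\times n$ matrix $A$ has independent $N(0,1/m)$ entries, and $\delta n\le m\le(1-\delta)n$. The vector $x^*\ne0$ does not depend on $A$. It has support $S$ of size $k$, and $b=Ax^*$. A vector $x$ is *feasible* if $Ax=b$. We write $x[j]$ for entries, $x_H$ and $A_H$ for restrictions to an index set $H$, and $\|\cdot\|$ for the 2-norm.

For $x$ without zero entries, the FOCUSS map is
$$F(x)=DA^T(ADA^T)^{-1}b,\qquad D=\operatorname{diag}(|x[j]|^q).\tag{1}$$
Thus $F(x)$ is the feasible vector of the form $Dy$ with $y$ in the row space of $A$. It minimizes $v^TD^{-1}v$ over feasible $v$. The starting point is always $x_0=A^+b$.

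The entries of $x_0$ outside $S$ have size about
$$\sigma_*=\|x^*\|/\sqrt n .$$
To account for nonzero entries of $x^*$ far below this level, we define, for $\omega>0$, the *effective sparsity*
$$k_\omega=\sum_{i\in S}\max\{1,\sigma_*/|x^*[i]|\}^{\omega}.$$

"With high probability" means with probability tending to one as $m\to\infty$. The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters.

## III. Randomized Step Sizes

### A. Algorithm Derivation

With a step $\mu_t$ times the unit step, the AST iteration of [1, Sec. III-B] reads $x_{t+1}=(1-\mu_t)x_t+\mu_tF(x_t)$. We write $\mu_t=\kappa_t/(1+\kappa_t)$ and take
$$x_{t+1}=\frac{x_t+\kappa_tF(x_t)}{1+\kappa_t},\qquad \kappa_t=\Lambda_tU_t^{-L}.\tag{2}$$
Here $L>2$ is fixed, and the $U_t$ are independent and uniform on $(0,1)$. The gain $\Lambda_t>0$ may depend on $A$, $x^*$, and $U_0,\dots,U_{t-1}$. The *basic rule* is $\Lambda_t=1$, that is,
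$$\mu_t=\frac1{1+U_t^L}.$$
Almost surely, no iterate has a zero entry.

For $0<p<1$, the iteration retains the descent property of [1]. Indeed, if $x$ is feasible and $v$ lies between $x$ and $F(x)$, concavity gives
$$\sum_j|v[j]|^p-\sum_j|x[j]|^p\le\frac p2\left(v^TD^{-1}v-x^TD^{-1}x\right)\le0.\tag{3}$$

### B. Control of Small Entries

We remove the common shrinkage caused by damping by setting
$$\Theta_t=\prod_{j<t}(1+\kappa_j)^{-1},\qquad u_t=\frac{x_t}{\Theta_t},\qquad a_t=\frac{x^*}{\Theta_t},\qquad f_t=\frac{F(x_t)}{\Theta_t}.$$
Then
$$u_{t+1}=u_t+\kappa_tf_t,\qquad a_{t+1}=(1+\kappa_t)a_t.\tag{4}$$
An entry of $u_t$ can become very small only through cancellation in (4). The law of $\kappa_t$ controls such cancellations over an infinite horizon. The following lemma is a one-sided analog of the superharmonicity of Riesz kernels for stable processes [13].

*Lemma 1:* Let $s=1-2/L$. For all real $u\ne0$ and $v$,
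$$\mathbb E\,|u+U^{-L}v|^{-s}\le|u|^{-s}.$$
Hence, given $A$, each sequence $|u_t[j]|^{-s}$ is a supermartingale.

*Proof:* Only the case $z=-v/u>0$ needs an argument. With $\alpha=1/L$,
$$\mathbb E|1-U^{-L}z|^{-s}-1=\alpha z^\alpha\int_z^\infty\left(|1-x|^{-s}-1\right)x^{-1-\alpha}\,dx .$$
The integrand is positive on $(0,2)$ and negative on $(2,\infty)$. Splitting at $x=1$ and evaluating two beta integrals, we find that its integral over $(0,\infty)$ is
$$\Gamma(2\alpha)\left[\frac{\Gamma(-\alpha)}{\Gamma(\alpha)}+\frac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)}\right]=0 .$$
Every tail integral is therefore nonpositive. □

### C. Convergence Analysis

*Theorem 1:* Fix $p<1$, $L>2$, $\omega>0$, $\varepsilon>0$, and $0<r\le1$ such that
$$2(1-p)\,r<1-2/L.$$
There is $c_*>0$ with the following property. If $k_\omega\le c_*m^r$, then, with high probability over $A$, the basic rule satisfies
$$\|x_t-x^*\|\le C\,\Theta_t\|x^*\|\le C\,2^{-t}\|x^*\|\qquad\text{for all }t\ge0$$
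with probability at least $1-\varepsilon$ over the step sizes.

For $p>1/2$ and $L>2/(2p-1)$, one may take $r=1$. The failure probability due to the step sizes can be reduced further by independent runs from the same $x_0$.

The proof is in Appendix B. Its main features are as follows.

1) As long as $u_t$ has moved little outside $S$, the map (1) acts on the entries in $S$ almost separately.

2) A small entry $u_t[i]$ with $i\in S$ begins to grow once $|a_t[i]|$ reaches about $|u_t[i]|^{-\beta}$. Until then, it contributes $a_t[i]^2$ to the squared error, and the total must remain a small fraction of $n$.

3) The governing quantity is therefore $\sum_{i\in S}|u_t[i]|^{-2\beta}$, which is controlled through Lemma 1. Its terms initially have finite mean exactly when $p>1/2$.

## IV. The Lower Bound for p < 1/2

*Theorem 2:* Fix $p<1/2$, $L>2$, $\varepsilon>0$, and $K>0$. There is $c_*>0$ with the following property. Suppose that $k\le c_*m$ and that the set
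$$I=\{i:\ m^{-K}\sigma_*\le|x^*[i]|\le\sigma_*\}$$
has at least $m^{1/(2-2p)+\varepsilon}$ elements. Then, for every choice of gains $0<\Lambda_t\le m^{c_*}$ in (2), with high probability over $A$ and the step sizes,
$$\inf_{t\ge0}\|x_t-x^*\|\ge\tfrac12\min_{i\in I}|x^*[i]|.$$

The gains may be chosen with knowledge of $x^*$. The theorem includes the Gaussian entropy algorithm, $p=0$, and the negative exponents of [1].

The proof, in Appendix C, follows one entry in $I$ that starts below most other entries by a factor larger than $n^{1/(2\beta)}$. The difficulty is that the iteration may later meet very ill-conditioned sets of columns, which can enlarge this entry abruptly. We show that each such event enlarges most other small entries even more.

Recall that $\gamma(p)=\min\{1,1/(2-2p)\}$.

*Corollary 1:* Fix $p<1$, $K>0$, and $0<\varepsilon<\gamma(p)$. Consider vectors whose nonzero entries have magnitude at least $m^{-K}\sigma_*$.

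a) If $L$ is large enough in terms of $p$ and $\varepsilon$, the basic rule converges with high probability to any given such vector with $k\le m^{\gamma(p)-\varepsilon}$.

b) If $p<1/2$ and $m^{\gamma(p)+\varepsilon}\le k\le cm$, there is such a vector on which every rule (2) with $\Lambda_t\le m^c$ fails with high probability.

*Proof:* For a), take $r=\gamma(p)-\varepsilon/2$ and $\omega=\varepsilon/(4K)$. Then $k_\omega=o(m^r)$, so Theorem 1 applies with every failure tolerance. For b), take one entry equal to $\sqrt n$ and $k-1$ entries equal to 1, and apply Theorem 2. □

*Corollary 2:* Let the nonzero entries of $x^*$ be independent standard Gaussians, and let $k=\lfloor\rho m\rfloor$ with $\rho>0$ fixed.

a) If $1/2<p<1$ and $L>2/(2p-1)$, then for every $\varepsilon>0$ and all sufficiently small $\rho$, the basic rule converges to $x^*$ with probability at least $1-\varepsilon-o(1)$.

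b) If $p<1/2$, then for every $L>2$ and all sufficiently small $\rho$, this probability tends to zero.

*Proof:* By the law of large numbers, with high probability $k_{1/2}\le Ck$, and a positive fraction of the nonzero entries have magnitude in $[\sigma_*/2,\sigma_*]$. Condition on $x^*$ and apply the two theorems. □

## V. Conclusion

On Gaussian dictionaries, randomizing the AST step size is enough to obtain recovery from the minimum 2-norm solution without smoothing. Within the family of rules considered here, and for polynomial dynamic range, the best worst-case sparsity exponent is $\min\{1,1/(2-2p)\}$. In particular, it is $1/2$ for the Gaussian entropy. Linear sparsity at $p=1/2$, the optimal constants, and the behavior of deterministic damping are not settled here.

## Appendix A: Gaussian Estimates

In all three appendices, we rescale so that $\sigma_*=1$ and change column signs so that $x^*\ge0$. We may assume $k\le\delta n/8$. Put $\sigma(x)=\|x-x^*\|/\sqrt n$.

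*Lemma 2:* With high probability, the singular values of $A$ lie in $[c,C]$, every $A_H$ with $|H|\le m/2$ has smallest singular value at least $c$, and the following hold for all $0<\eta<1$.

a) Every nonzero $y$ in the row space of $A$ has at most $m+Cn/\ln(1/\eta)$ entries with $|y[j]|\le\eta\|y\|/\sqrt n$.

b) Every feasible $x\ne x^*$ has at least $m-Cn/\ln(1/\eta)$ entries with $|x[j]|>\eta\,\sigma(x)$.

*Proof:* The first assertion is standard [15]. For the others, we use the following bound [14, Prop. A.3], whose one-column case is elementary. If an $M\times M'$ standard Gaussian matrix has $M\ge M'$ and $l=M-M'+1$, then
$$\Pr(s_{\min}\le v)\le(e\sqrt M\,v/l)^l.$$
For entries of variance $1/m$ and $M\le n$, it follows that $\Pr(s_{\min}\le e^{-3n/l})\le e^{-2n}$.

Apply this to $A_H^T$ for every $|H|\ge m$. For every $|H|<m$, apply it to $A_H$, augmented by the independent Gaussian column $A_{H^c}x^*_{H^c}/\|x^*_{H^c}\|$ when $x^*_{H^c}\ne0$. A union bound covers all these matrices, and gives the assertion for $|H|\le m/2$.

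For a), let $H$ be the set of small entries, and suppose $|H|=m+l$ with $l\ge1$. Then
$$\eta\|y\|\ge\|y_H\|\ge ce^{-3n/l}\|y\|,$$
so $l\le Cn/\ln(1/\eta)$.

For b), let $H$ be the set of large entries, and suppose $|H|=m-l$ with $l\ge1$. Feasibility gives
$$A_H(x-x^*)_H-A_{H^c}x^*_{H^c}=-A_{H^c}x_{H^c}.$$
Hence $\|x-x^*\|\le Ce^{3n/l}\|x_{H^c}\|\le Ce^{3n/l}\eta\|x-x^*\|$, and the same bound on $l$ follows. □

Taking $\eta$ to be a small constant in a), we obtain, for all $y$ in the row space,
$$\|y_G\|\ge c\|y\|\qquad\text{whenever }|G|\ge m+\delta n/2.\tag{5}$$

*Lemma 3:* One can write $x_0=\alpha(g+\rho x^*)$, where $g$ is standard Gaussian in $\mathbb R^n$ and the random scalars $\alpha,\rho$ lie in $[c,C]$ with high probability. For every measurable $\mathcal E\subset\mathbb R^n$,
$$\Pr(g+\rho x^*\in\mathcal E)\le C\ln n\sup_{c\le\rho'\le C}\Pr(g+\rho'x^*\in\mathcal E)+o(1).\tag{6}$$

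*Proof:* The vector $x_0$ is the projection of $x^*$ onto a uniformly random $m$-dimensional subspace. Therefore
$$x_0=\phi x^*+\sqrt{n\phi(1-\phi)}\;g_\perp/\|g_\perp\|,$$
where $g_\perp$ is the part of $g$ orthogonal to $x^*$, and $\phi\sim\mathrm{Beta}(m/2,(n-m)/2)$ is independent of $g$. This gives
$$\alpha=\frac{\sqrt{n\phi(1-\phi)}}{\|g_\perp\|},\qquad \rho=\frac{\|g_\perp\|}{\sqrt n}\sqrt{\frac{\phi}{1-\phi}}-\frac{g^Tx^*}{n}.$$
With high probability, $\rho$ is within $\ln n/\sqrt n$ of $\sqrt{m/(n-m)}$. Given any $g$ with $\|g_\perp\|\ge\sqrt n/2$, the density of $\rho$ is at most $C\sqrt n$. Integrating over this interval proves (6). □

## Appendix B: Proof of Theorem 1

*Decoupling:* For $u$ without zero entries and a positive multiple $a$ of $x^*$, put
$$w[j]=|u[j]|^q,\qquad d[i]=\frac{a[i]}{1+w[i]}\quad(i\in S).$$
Let $f=\operatorname{diag}(w)y$, where $y=A^T\lambda$ is determined by $Af=Aa$. For $(u,a)=(u_t,a_t)$, this is $f_t$.

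*Lemma 4:* For every $\zeta>0$, there is $\zeta_1\in(0,1)$ such that, if $k\le\zeta_1n$, the following holds with high probability. There is $h\in[c,C]$ such that, for all $u,a$ as above with $\|(u-x_0)_{S^c}\|\le\zeta_1\sqrt n$,
$$f[i]=\frac{hw[i]}{1+hw[i]}\big((1+\nu)a[i]+\xi[i]\big)\qquad(i\in S),\tag{7}$$
where
$$|\nu|\le C\|d\|/\|a\|,\qquad\|\xi\|\le\zeta\|d\|,\qquad\|f_{S^c}\|\le C\|d\|.$$
The constants $c,C$ depend only on $p$ and $\delta$.

*Proof:* Write $B=A_{S^c}$. Let $o_1$ denote quantities that tend to zero with $\zeta_1$, uniformly for large $n$.

We use two standard facts. They follow from the Hanson–Wright inequality and Gaussian norm concentration, by nets and union bounds [15]. Let $X$ have $m$ rows, at most $\zeta_1n$ columns, and independent $N(0,1/m)$ entries. Let $Q$ and $P$ be fixed matrices of norm at most $C$, with $Q$ symmetric and $P$ having at most $n$ rows. Then, with high probability,
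$$\Big\|X^TQX-\frac{\operatorname{tr}Q}{m}I\Big\|=o_1,\qquad\max_{|E|\le o_1n}\|(PX)_{\text{rows in }E}\|=o_1.\tag{8}$$

*Step 1: Reference weights.* Let $h'=\operatorname{tr}(BB^T)^{-1}/m$ and $\tilde u=B^+b/(1+h')$. The identity
$$(x_0)_{S^c}=B^+A_S\big(I+A_S^T(BB^T)^{-1}A_S\big)^{-1}x^*_S$$
and (8) give $\|u_{S^c}-\tilde u\|=o_1\sqrt n$.

The vector $\tilde u$ depends only on $(B,b)$. Its norm is of order $\sqrt n$, and its direction is uniform. Put $\tilde w[j]=|\tilde u[j]|^q$. With high probability, each of $\tilde w$ and $w_{S^c}$ has at least $m+\delta n/2$ entries above $c$ and at most $m/4$ entries above $C$. By Chebyshev's inequality, $|w[j]-\tilde w[j]|=o_1$ outside a set $E\subset S^c$ of size $o_1n$.

*Step 2: Norm bounds.* Let $W=\operatorname{diag}(w_{S^c})$ and $M=BWB^T$. By (5), $\|M^{-1}\|\le C$. Let $H\subset S^c$ be the set of weights above $C$. For any $v$, the vector $\varphi=WB^TM^{-1}v$ has norm at most $C\|v\|$ outside $H$. Since $B\varphi=v$ and $s_{\min}(A_H)\ge c$, the same holds on $H$. Thus $\|WB^TM^{-1}\|\le C$.

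These bounds also hold for the matrices $\tilde W,\tilde M$ formed from $\tilde w$. Moreover, $h=\operatorname{tr}\tilde M^{-1}/m$ lies in $[c,C]$, because $\tilde M$ differs from a bounded matrix by a matrix of rank at most $m/4$.

Put $e=(a-f)_S$. Then $Bf_{S^c}=M\lambda=A_Se$, so $\|y\|+\|f_{S^c}\|\le C\|e\|$. Since $s_{\min}(A_{S\cup H})\ge c$,
$$e^Ty_S=\sum_{j\notin S}\frac{f[j]^2}{w[j]}\ge c\|f_{S^c\setminus H}\|^2\ge c\|e\|^2.$$
On the other hand, $e[i]+w[i]y[i]=a[i]$. Treating $w[i]\le1$ and $w[i]>1$ separately gives
$$e[i]y[i]\le2d[i]\big(|y[i]|+|e[i]|\big).$$
Summing shows that $\|e\|\le C\|d\|$.

*Step 3: Approximation on $S$.* Let $V$ be the orthogonal complement of $x^*_S$ in $\mathbb R^S$. The restriction of $A_S$ to $V$ is Gaussian and independent of $(B,b)$. For a unit vector $v\in V$, put $\tilde y=B^T\tilde M^{-1}A_Sv$. The resolvent identity gives
$$v^Ty_S=v^TA_S^T\tilde M^{-1}A_Se+\sum_{j\notin S}\tilde y[j]\,(\tilde w[j]-w[j])\,y[j].$$
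The first term is $hv^Te+o_1\|e\|$. Here we use the first part of (8) for the component of $e$ in $V$, and the second part, with one row, for its component along $x^*_S$.

The sum outside $E$ is $o_1\|e\|$. The sum over $E$ has magnitude at most
$$\|(\tilde W\tilde y)_E\|\,\|y\|+\|\tilde y_E\|\,\|f_{S^c}\|=o_1\|e\|,$$
by (8) with $P=\tilde WB^T\tilde M^{-1}$ and $P=B^T\tilde M^{-1}$.

Hence $y_S=h(e+\nu a_S+\xi)$, where $\|\xi\|=o_1\|e\|$ and $|\nu|\,\|a\|\le C\|e\|$. Substituting this into $f[i]=w[i]y[i]$ gives (7). □

*Growth of one entry:* For now, consider steps at which Lemma 4 applies and $|\nu|\le1/4$. We verify below that all steps are of this kind.

Say that $i\in S$ is *served* at step $t$ if $|\xi_t[i]|\le a_t[i]/4$. Drop the index $i$ and put $\ell_t=\min\{1,|u_t|\}$. By (7), a served entry has $f_t\ge4c_0a_t\ell_t^q$, where $c_0\in(0,1]$ depends only on $p$ and $\delta$. Since $\kappa_t\ge1$, (4) shows that a served entry satisfies
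$$u_t\ge-f_t/2\quad\Longrightarrow\quad u_{t+1}\ge c_0a_{t+1}\ell_t^q.\tag{9}$$

Since $2\beta r<s$, we can choose $\beta'>\beta$ and $0<\omega'\le\min\{\omega/2,1,2\beta\}$ with $\beta'(2r+\omega')\le s$. Define
$$\pi_0=1/\beta',\qquad\pi_{j+1}=\max\{0,q\pi_j-1\}.$$
The value $\pi_0$ lies below the repelling fixed point $1/\beta$, so $\pi_{J-1}=0$ for some fixed $J$. We also have
$$\sum_{i\in S}a_t[i]^{-\omega'}\le2^{-\omega't}k_\omega.\tag{10}$$

*The starting point:* Let $S_0$ contain those $i\in S$ that do not satisfy $x_0[i]\ge c_0x^*[i]\ge1$. After decreasing $c_0$ if necessary, Lemma 3 gives $x^*[i]\le C(1+|g[i]|)$ on $S_0$. Thus, with high probability,
$$\|x^*_{S_0}\|^2\le C(k+\sqrt n).\tag{11}$$

Define the supermartingale
$$Z_t=\sum_{i\in S}\big(1+|u_t[i]|^{-s}\big)\,x^*[i]^{-\omega'}.$$
We claim that $Z_0\le Cc_*m^r$ with high probability. Choose $v\in(1,2]$ with $sv<1$. For fixed $\rho'$, the variables $|g[i]+\rho'x^*[i]|^{-s}$ are independent and have uniformly bounded $v$th moments. Independent centered variables satisfy $\mathbb E|\sum X_i|^v\le2\sum\mathbb E|X_i|^v$ [16]. Both $\sum x^*[i]^{-\omega'}$ and $\sum x^*[i]^{-v\omega'}$ are at most $c_*m^r$. Markov's inequality therefore gives an exceptional probability $O(m^{-r(v-1)})$, and (6) proves the claim.

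Fix $A$ satisfying these estimates and Lemmas 2 and 4.

*A good event for the step sizes:* For $t\ge J$, write $t'=t-J$ and put
$$T_t=\{i\in S:\ a_{t'}[i]\ge1,\ u_{t'}[i]\le-c_0a_{t'}[i]\},\qquad Y_t=\sum_{i\in T_t}a_{t'}[i]^2|u_t[i]|^{-s}.$$
There are constants $C_1=C_1(L)\ge1$ and $C_2$, independent of $\zeta$ and $c_*$, such that with probability at least $1-\varepsilon$,
$$\frac{\Theta_j}{\Theta_t}\le C_2(1+j)^{4L}C_1^{t-j},\qquad Z_t\le C_2Z_0,\qquad Y_t\le C_2(1+t)^2\sum_{i\in T_t}a_{t'}[i]^{2-s}\tag{12}$$
for all $j\le t$, with $t\ge J$ in the last bound.

The first bound follows from $\mathbb E(1+\kappa_0)^{1/(2L)}<\infty$, Markov's inequality, and a union bound. The second is the maximal inequality for nonnegative supermartingales. The third follows from Lemma 1 conditioned at time $t'$, again by Markov's inequality and a union bound. Assume (12) from now on.

*The error recursion:* Let $D_t=\|d_t\|^2$. Suppose that at all steps $j<t$,
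$$\|(u_j-x_0)_{S^c}\|\le\zeta_1\sqrt n,\qquad|\nu_j|\le1/4.\tag{13}$$
Since $Au_j=Aa_j$ and $s_{\min}(A_S)\ge c$, this implies
$$\|u_j-a_j\|\le C\sqrt n.\tag{14}$$
For $t\ge J$, assign each $i\in S$ to the first of the following cases that applies. We use $d_t[i]\le a_t[i]$ in the first two.

1) *The entry is not served at some step $j\in[t',t)$.* These entries contribute at most $16\zeta^2\sum_{j=t'}^{t-1}(\Theta_j/\Theta_t)^2D_j$ to $D_t$.

2) *It satisfies $c_0a_{t'}<\ell_{t'}^{-\beta'}$.* Then $a_{t'}^{2r}\le C\ell_{t'}^{-s}a_{t'}^{-\omega'}$. Since $r\le1$, the total contribution is at most
$$C(\Theta_{t'}/\Theta_t)^2\big(2^{-\omega't'}Z_{t'}\big)^{1/r}.$$

3) *It satisfies $u_{t'}<-f_{t'}/2$.* Here $f_{t'}/2\ge2\ell_{t'}^{q-\beta'}\ge2\ell_{t'}$, which forces $\ell_{t'}=1$. Hence $i\in T_t$, and the total contribution is at most $(\Theta_{t'}/\Theta_t)^2Y_t$. On $T_t$ we have $a_{t'}\le|u_{t'}-a_{t'}|$. Hölder's inequality, (10), and (14) therefore give
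$$\sum_{T_t}a_{t'}^{2-s}\le\Big(\sum_{T_t}a_{t'}^2\Big)^{1-s/3}\Big(\sum_{T_t}a_{t'}^{-\omega'}\Big)^{s/3}\le Cn\big(c_*2^{-\omega't'}\big)^{s/3}.$$

4) *None of the above holds.* Then (9) applies at all $J$ steps, and induction gives $\ell_{t'+j}\ge(c_0a_{t'})^{-\pi_j}$. Thus $\ell_{t-1}=1$ and $u_t\ge c_0a_t\ge1$. It follows that $d_t^2\le Ca_t^{-2\beta}\le Ca_t^{-\omega'}$, and (10) bounds the sum.

For $t<J$, the entries in $S_0$ are handled by (11). Every other entry either has been unserved at some step, as in case 1), or satisfies $u_t\ge c_0a_t\ge1$ by (9), as in case 4).

Put $\theta=2^{-\omega's/4}$. Combining the cases with (12), and absorbing polynomial factors in $t$, we obtain
$$\Theta_t^2D_t\le16\zeta^2\sum_{j=\max\{0,t-J\}}^{t-1}\Theta_j^2D_j+\Theta_t^2\Delta n\theta^t\tag{15}$$
for large $n$, where $\Delta\to0$ as $c_*\to0$.

*Closing the induction:* Put $\chi=\theta/(2C_1^2)$, and choose $\zeta$ so that $16\zeta^2J\le\chi^J$. This fixes $\zeta_1$. Induction in (15), followed by (12), gives
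$$D_t\le\Delta n\sum_{j\le t}\chi^{t-j}(\Theta_j/\Theta_t)^2\theta^j\le2C_2^2\Delta n(1+t)^{8L}\theta^t.$$
Also, $\kappa_j\le C_1C_2(1+j)^{4L}$. By (4) and Lemma 4,
$$\|(u_t-x_0)_{S^c}\|\le C\sum_{j<t}\kappa_j\sqrt{D_j}\le C\sqrt{\Delta n}.$$
For small $c_*$, Lemma 4 therefore applies at step $t$, and it gives $|\nu_t|\le C\sqrt\Delta\le1/4$. Thus (13) holds at every step. Multiplying (14) by $\Theta_j$ proves the theorem. □

## Appendix C: Proof of Theorem 2

Assume the conclusions of Lemma 2. For feasible $x$ without zero entries, write
$$y[j]=\frac{F(x)[j]}{|x[j]|^q},\qquad z[j]=\frac{F(x)[j]}{x[j]}.$$
Then $y$ lies in the row space, $|z[j]|=|x[j]|^\beta|y[j]|$, and $u_{t+1}[j]=u_t[j](1+\kappa_tz_t[j])$.

*Lemma 5:* If $k\le cm$ for a sufficiently small $c$, then, with $\sigma=\sigma(x)$,
$$\sum_j\min\{|x[j]|,\sigma\}^q\,y[j]^2\le C\big(n\sigma^p+\sigma\sqrt n\,\|y\|\big).\tag{16}$$
For $p\le0$, this holds for every $\sigma>0$.

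*Proof:* Suppose $p\le0$. Since $y\perp F(x)-x$, we have $\sum|x[j]|^qy[j]^2=x^Ty$. A term of $x^Ty$ with $|x[j]|\ge\sigma$ is at most $(\sigma^p+|x[j]|^qy[j]^2)/2$. Any other term is at most $\sigma|y[j]|$. Summing proves (16).

Suppose $p>0$, and let $v=F(x)-x^*$. By (3) and subadditivity,
$$\sum_{j\notin S}|v[j]|^p-\sum_{j\in S}|v[j]|^p\le\sum_j|x[j]-x^*[j]|^p\le n\sigma^p.$$
By Lemma 2 b), the first sum is at least $cn^{1-p/2}\|v\|^p$. The second is at most $k^{1-p/2}\|v\|^p$. Hence $\|v\|\le C\sigma\sqrt n$, and so $\|F(x)-x\|\le C\sigma\sqrt n$. Finally,
$$\min\{|x[j]|,\sigma\}^q|y[j]|\le|F(x)[j]-x[j]|+\sigma,$$
and the Cauchy–Schwarz inequality gives (16). □

*The trapped entry:* Put $N=n^{1/(2\beta)}$, so that $N^\beta=\sqrt n$. For fixed $\rho'\in[c,C]$, the probability that no $i\in I$ satisfies
$$|g[i]+\rho'x^*[i]|\le m^{-1/(2\beta)-\varepsilon/2}$$
is at most $\exp(-cm^{\varepsilon/2})$. By Lemma 3, with high probability such an index $i$ exists for the actual value of $\rho$. Fix it.

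All but $o(n)$ indices outside $S$ have $|g[j]|\ge1/\ln n$. Thus, with $R_0=m^{\varepsilon/4}$, at least $m+3\delta n/4$ indices satisfy $|x_0[j]|\ge NR_0|x_0[i]|$.

*Phases:* A phase starts at a stopping time $t_0$ with a number $R\ge R_0$ and a set $G$ such that
$$|G|\ge m+2\delta n/3,\qquad|x_{t_0}[j]|\ge NR\,|x_{t_0}[i]|\quad(j\in G).\tag{17}$$
Put $\eta=R^{-\epsilon_0}$, where $\epsilon_0>0$ is sufficiently small in terms of $p$. Choose $c_*\le\epsilon_0\varepsilon/4$, so that $\Lambda_t\le1/\eta$. The phase *closes* at the first step $t\ge t_0$ with
$$\kappa_t|z_t[i]|\ge\eta.$$

We prove that, outside an event of conditional probability at most $CR^{-c}$, the following hold.

- Throughout the phase, $\|x_t-x^*\|\ge x^*[i]/2$.
- If the phase closes, the next iterate satisfies the ratio bound in (17) with $R$ replaced by $R'=R^{1+\beta/(8q)}$, after at most $Cn/\ln R$ indices are removed from $G$.

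This suffices. The values of $\ln R$ grow geometrically from phase to phase. Hence only $O(n/\ln m)$ indices are ever removed, which preserves the size condition in (17), and the exceptional probabilities sum to $o(1)$. Every phase contains a step, so the phases cover all times.

*Behavior within a phase:* Apply the maximal inequality to the supermartingale $\sum_{j\in G}|u_{t_0}[j]/u_t[j]|^s$. Except with probability $\eta^{s/2}$, at every time $t\ge t_0$, all but $\eta^{s/2}n$ indices in $G$ satisfy $|u_t[j]|\ge\eta|u_{t_0}[j]|$. Call these indices *live* at time $t$.

Next, let $X=\kappa_t|z_t[i]|$. Direct integration, conditional on the past, gives
$$\mathbb E\big[X\mathbf 1_{X<\eta}\big]\le\frac{\eta}{L-1}\Pr(X\ge\eta).$$
The sum of these variables before the closing step therefore has mean at most $\eta$. Except with probability $2\eta$, it is at most $1/2$, and then $|u_t[i]|\le2|u_{t_0}[i]|$ throughout the phase.

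On these events, at least $m+\delta n/2$ indices are live, and each satisfies
$$|x_t[j]|\ge\tau_t:=\tfrac12\eta NR\,|x_t[i]|.\tag{18}$$
At least $m/2$ of them lie outside $S$. Writing $\sigma_t=\sigma(x_t)$, we get
$$\sigma_t\ge c\tau_t\ge|x_t[i]|.\tag{19}$$
Consequently,
$$\|x_t-x^*\|\ge\max\{|x_t[i]|,\,|x^*[i]-x_t[i]|\}\ge x^*[i]/2.$$
This is the first assertion. It also gives $\sigma_t\ge m^{-C}$.

We will need $|x_t[i]|\le m^C$ as well. For $p>0$, this follows from (3). For $p\le0$, use (5), (18), and (16) with $\sigma=\tau_t$ to obtain $\|y_t\|\le C\sqrt n\,\tau_t^{-\beta}$. Then $|z_t[i]|\le C(\eta R)^{-\beta}<1$, so $|x_t[i]|$ does not increase at any step of the phase, including the closing step.

*Calm steps do not close the phase:* Call step $t$ *calm* if
$$\|y_t\|\le R^{\beta/4}\sqrt n\,\sigma_t^{-\beta}.$$
Let $h_t$ count the earlier steps of the phase with $\kappa\ge1$. Then $|x_t[i]|\le m^C2^{-h_t}$. At a calm step, $|z_t[i]|\le R^{\beta/4}(N|x_t[i]|/\sigma_t)^\beta$. Together with (18) and (19), this gives
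$$\eta^{-2}|z_t[i]|\le\psi(h_t),\qquad\psi(h)=\min\{R^{-\beta/2},\,R^C2^{-\beta h}\}.$$
Since $\Lambda_t\le1/\eta$, the conditional probability of closing at this step is at most
$$\Pr(\kappa_t\ge1\mid\text{past})\,\psi(h_t)^{1/L}.$$
Each value of $h_t$ occurs at no more than one step with $\kappa_t\ge1$. Hence the probability that the preceding bounds hold and the phase closes at a calm step is at most $\sum_{h\ge0}\psi(h)^{1/L}\le CR^{-c}$.

*The closing step:* Suppose that the phase closes at a step that is not calm. We omit the time index and mark the next iterate by $+$. The first term on the right of (16) is now smaller than the second. Thus (5), (18), and (19) give
$$\|y\|\le C\sqrt n\,\sigma\tau^{-q},\qquad\text{and hence}\qquad\tau\le C\sigma R^{-\beta/(4q)}.\tag{20}$$

Given the past and the fact that the phase closes now, $\kappa$ has the law of $\max\{\Lambda,\eta/|z[i]|\}\,U^{-L}$. By Lemma 1 and Markov's inequality, except with probability $\eta^{1/L}+\eta^{s/2}$,
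$$\kappa|z[i]|\le1+\eta^{-2}|z[i]|,\qquad|u^+[j]|\ge\eta|u[j]|\ \text{ for all but }\eta^{s/2}n\text{ indices }j.\tag{21}$$

Call $j$ *active* if $|y[j]|>\eta\|y\|/\sqrt n$, and *heavy* if $|x[j]|>\eta\sigma$.

If $j$ is live and active, then (18), $N^\beta=\sqrt n$, and $|y[i]|\le\|y\|$ give
$$|z[j]|\ge\eta(\eta R/2)^\beta|z[i]|\ge R^{\beta/2}|z[i]|/\eta.$$
Because the phase closes, $\kappa|z[j]|\ge R^{\beta/2}\max\{1,\kappa|z[i]|\}$. Therefore
$$\frac{|x^+[j]|}{|x^+[i]|}\ge\frac{\eta NR}{2}\cdot\frac{R^{\beta/2}}{4}\ge NR'.$$

Now let $j$ be heavy and not exceptional in (21). By (18) and (20),
$$|x[i]|\le\frac{C\sigma}{\eta NR^{1+\beta/(4q)}},\qquad|F(x)[i]|\le|x[i]|^q\|y\|\le\frac{C\sigma}{N(\eta R)^q}.$$
It follows that
$$\frac{|x^+[j]|}{|x^+[i]|}\ge\frac{\eta^2\sigma}{2|x[i]|+\eta^{-2}|F(x)[i]|}\ge c\,\eta^{q+4}NR^{1+\beta/(4q)}\ge NR'.$$

It remains to count the indices that are neither active nor heavy. Each index that is both contributes at least $(\eta\sigma)^q\eta^2\|y\|^2/n$ to the left side of (16). Since the step is not calm, there are at most
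$$Cn\eta^{-q-2}R^{-\beta/4}\le\eta n$$
such indices. By Lemma 2, at least $n-m-Cn/\ln(1/\eta)$ indices are active, and at least $m-Cn/\ln(1/\eta)$ are heavy. Hence at most $Cn/\ln R$ indices are neither.

Remove these indices from $G$, together with those that are not live and those that are exceptional in (21). This removes at most $Cn/\ln R$ indices, and every remaining index has ratio at least $NR'$. The second assertion, and with it the theorem, follows. □
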